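# Sharp Sampling Limits for Local Stability of Uniformly Tuned Subsystem-Based Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—This study determines how fast *subsystem-based control* (SBC) of an $n$th-order strict-feedback system must be sampled when its fictitious controls are differentiated numerically. All subsystems use the same normalized gains $\lambda,\delta$ and the same stable linear differentiator. The linearized plant has bounded absolute row sums, a limiting mean diagonal entry $\bar a$, and poles of modulus at most $L$. Let $h_n$ be the sampling period at which the origin first loses local exponential stability. For $\lambda^2\ge2\delta+L^2$, we show that 1) the backward difference gives $h_n\sim\pi^2/(2(\lambda+\bar a)n^2)$, 2) other differentiators improve this constant by at most a sharp factor of about $1.316$, and 3) every second-order accurate differentiator makes $h_n$ exponentially small, at a rate that we determine. The gain condition is also sharp: when it fails, some plant in the class has exponentially small $h_n$ for every differentiator.

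## I. Introduction

Recursive model-based control passes a fictitious control from one subsystem (SS) to the next, and each SS needs the time derivative of the signal it receives. Backstepping [2] expands this derivative analytically. The *subsystem-based control* (SBC) of Koivumäki, Humaloja, Paunonen, Zhu and Mattila [1] keeps it as a signal, so that one generic equation controls every SS of a strict-feedback form (SFF) system. Convergence is shown in [1] for every order $n$ and all positive gains, and the method is recommended for high-dimensional systems.

That analysis treats the derivatives as exact. A module that does not hold the models of its predecessors would compute its derivative from samples, and $n-1$ such differentiators are then nested. This study asks *what adding modules costs in sampling rate, and whether a more accurate differentiator lowers the cost*.

For a fixed order, sufficiently fast derivative approximations are known to work in many settings. These include dynamic surface control [3], command filtering [4], delayed and sampled differences [5]–[7], and dirty derivatives [8]. An exact fast-sampling criterion for multivariable PID control is given in [9]. The closest quantitative results are the sufficient conditions on the step size in [6], [7]. Such conditions can be conservative: for a triple integrator, [6] certifies a step of $4.1\cdot10^{-4}$ and observes stability up to about $0.21$. To our knowledge, the dependence of the true limit on $n$ has not been determined for nested differentiators.

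Two ideas come from other areas. Exponential growth along a chain, and its relation to logarithmic integrals, are familiar from string stability [10], [11]. The argument by which exponential growth forces zeros follows Sokal [12].

As the main contribution, we find the asymptotics of the local stability limit $h_n$ for uniformly tuned SBC, with nonlinear SSs that need not be identical. Under Assumption II.1 and a sharp gain condition (Lemma III.2), the answer depends on the differentiator only through its *peak* $M\ge1$ and its *lag* $\tau$:
$$h_n\sim\frac{\pi^2}{4\tau(\lambda+\bar a)n^2}\quad\text{if }M=1,\qquad h_n^{1/n}\to\frac1M\quad\text{if }M>1.$$
Moreover, $M=1$ forces a lag of at least $\tau_*\approx0.380$ samples. Reducing the lag therefore helps down to $\tau_*$, and any reduction beyond it makes the required sampling rate exponential in $n$.

Section II states the problem. Section III studies the differentiator and the gains. Section IV proves the sampling limits, Section V evaluates them in examples, and Section VI concludes.

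## II. The Control Problem

Fix an infinite sequence of SSs. The $n$th-order plant consists of the first $n$ of them,
$$\theta_k\dot x_k=f_k(\boldsymbol x_k)+g_k(\boldsymbol x_k)x_{k+1},\qquad k=1,\dots,n,\tag{1}$$
where $\boldsymbol x_k=[x_1,\dots,x_k]$, $x_{n+1}=u$ and $\theta_k>0$. The functions $f_k,g_k$ are known and smooth, with $f_k(0)=0$ and $g_k\ne0$. The state is sampled with period $h$, and $u$ is held constant between samples.

**Definition II.1:** Let $q$ denote the delay by one sample. A *differentiator* is a minimally realized filter $\mathcal D=h^{-1}(1-q)R(q)$. Here $R$ is a real rational function, independent of $h$ and $n$, with $R(1)=1$ and no poles in $|q|\le1$.

We regulate (1) to the origin by the SBC of [1], with $\mathcal D$ in place of $d/dt$:
$$g_kx_{(k+1)\rm d}=\theta_k\mathcal Dx_{k\rm d}-f_k+\delta_{k-1}g_{k-1}e_{k-1}+\lambda_ke_k.\tag{2}$$
Here $e_k=x_{k\rm d}-x_k$, $x_{1\rm d}=e_0=0$ and $u=x_{(n+1)\rm d}$. The tuning is *uniform*, meaning that for fixed $\lambda,\delta>0$,
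$$\lambda_k=\lambda\theta_k,\qquad\delta_k=\delta\,\theta_k\theta_{k+1}/g_k(0)^2.$$

Multiply $x_k$ and $x_{k\rm d}$ by $\prod_{j<k}g_j(0)/\theta_j$ and linearize at the origin. With variables of index zero set to zero, this gives
$$\dot x_k=\sum_{j\le k}a_{kj}x_j+x_{k+1},\tag{3}$$
$$x_{(k+1)\rm d}=(\mathcal D+\lambda)x_{k\rm d}+\delta x_{(k-1)\rm d}-\Big(\lambda x_k+\delta x_{k-1}+\sum_{j\le k}a_{kj}x_j\Big).\tag{4}$$
The following is assumed throughout.

**Assumption II.1:** The number $\alpha:=1+\sup_k\sum_j|a_{kj}|$ is finite, the limit $\bar a:=\lim_n n^{-1}\sum_{k\le n}a_{kk}$ exists, and $\Lambda:=\lambda+\bar a>0$.

**Definition II.2:** The loop (1), (2) is *stable* if the origin of the plant and filter states is locally exponentially stable. The *sampling limit* $h_n$ is the supremum of the numbers $\bar h$ such that the $n$th-order loop is stable for all $h\in(0,\bar h)$.

Our aim is to determine $h_n$ as $n\to\infty$. Positive constants $c,C$ may change from line to line. They never depend on $n$, $h$ or the Laplace variable $s$.

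## III. The Differentiator and the Feedback Gains

Section III-A describes the differentiator by two numbers. Section III-B gives the condition on the gains.

### A. Peak and Lag

Let $H(z)=(1-e^{-z})/z$ and $T(z)=H(z)R(e^{-z})$. The transfer function of $\mathcal D$ is $D:=sT(hs)$.

**Definition III.1:** The *peak* and the *lag* of a differentiator are
$$M=\max_{|\omega|\le\pi}|T(i\omega)|\ge1,\qquad\tau=-T'(0)=\tfrac12+R'(1).$$

Thus $M=1$ means that $\mathcal D$ amplifies no frequency more than exact differentiation does, and $\tau=0$ means that $\mathcal D$ is at least second-order accurate. Since $zT(z)$ is $2\pi i$-periodic, $|T|\le M$ on the whole imaginary axis. For $\operatorname{Re}z\ge0$ we therefore have
$$|T(z)|\le M,\qquad|H(z)|\le1,\qquad|T(z)-1|+|H(z)-1|\le C|z|.\tag{5}$$

**Lemma III.1:** The infimum of $\tau$ over all differentiators with $M=1$ is
$$\tau_*=\frac12-\frac1\pi\int_0^{\pi/2}\frac{\ln(y/\sin y)}{\sin^2y}\,dy\approx0.380.$$
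It is positive, and it is approached with polynomial $R$.

*Proof:* See Appendix A. ∎

### B. The Gain Condition

Let $A_k$ be the state matrix of (3) at order $k$, and let $Q_k(s)=\det(sI-A_k)$, with $Q_0=1$ and $Q_{-1}=0$. The zeros of $Q_k$ have modulus at most $\alpha$.

With exact derivatives and no sampling, the linearized errors obey $\dot e_k=-\lambda e_k-\delta e_{k-1}+e_{k+1}$, where $e_{n+1}=0$. Their characteristic polynomial is $P_n$, where
$$P_{k+1}=(s+\lambda)P_k+\delta P_{k-1},\qquad P_0=1,\quad P_{-1}=0.\tag{6}$$
This is a Chebyshev recurrence, so
$$P_k(s)=\prod_{j=1}^k\Big(s+\lambda-2i\sqrt\delta\cos\frac{j\pi}{k+1}\Big).\tag{7}$$
All poles of this ideal loop have real part $-\lambda$, whatever $n$ and $\delta$ are. Its sensitivity function at the plant input is $Q_n/P_n$. We put
$$\Sigma_n(s)=\max_{0\le k\le n}|Q_k(s)/P_k(s)|\ge1,\qquad\Sigma_n=\sup_{\operatorname{Re}s\ge0}\Sigma_n(s).$$
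For $\operatorname{Re}s\ge0$, let $\mu(s)$ be the root of larger modulus of $\mu^2=(s+\lambda)\mu+\delta$. Define
$$\rho(L)=\sup_{\omega\in\mathbb R}\frac{\sqrt{\omega^2+L^2}}{|\mu(i\omega)|}.$$

**Lemma III.2:** For $\operatorname{Re}s\ge0$ and $k\ge0$,
$$c|\mu|^k\le|P_k(s)|\le C|\mu|^k,\qquad|\mu|\ge|s|/2.\tag{8}$$
If the zeros of all $Q_k$ have modulus at most $L$, then $\Sigma_n\le C\rho(L)^n$. Moreover, $\rho(L)\ge1$, with equality if and only if
$$\lambda^2\ge2\delta+L^2.\tag{9}$$

*Proof:* See Appendix A. ∎

**Remark III.1:** Condition (9) makes $\Sigma_n$ bounded. It can always be met, because $L=\alpha$ is admissible. It also implies $\Lambda>0$, because $|\bar a|\le L$.

## IV. Stability Analysis

We first reduce stability to a condition on one scalar function. Lemmas IV.2–IV.4 then supply the estimates for Theorems IV.1 and IV.2.

Let $\Omega_h=\{s:\operatorname{Re}s\ge0,\ |\operatorname{Im}s|\le\pi/h\}$ and $s_l=s+2\pi il/h$ for $l\in\mathbb Z$.

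**Definition IV.1:** Put $W_k=(s+\lambda)Q_{k-1}+\delta Q_{k-2}-Q_k$ and $N_n(v,s)=\sum_{k=1}^nP_{n-k}(v)W_k(s)$. The *aliasing term* and the *characteristic function* are
$$E_n(s)=\sum_{l\ne0}H(hs_l)\frac{N_n(D,s_l)}{Q_n(s_l)},\qquad\Xi_n(s)=Q_n(s)\big(1+E_n(s)\big)+H(hs)N_n(D,s).\tag{10}$$

**Lemma IV.1:** Let $2\alpha nh\le\pi$. The loop is stable if and only if $\Xi_n$ has no zero in $\Omega_h$. Furthermore,
$$\Xi_n=H(hs)\Big[P_n(D)+(s-D)\sum_{k=1}^nP_{n-k}(D)Q_{k-1}(s)\Big]+Q_n(s)\big[1-H(hs)+E_n\big].\tag{11}$$

*Proof:* See Appendix B. ∎

**Lemma IV.2:** There is $c_0\in(0,\pi/(2\alpha)]$ such that the following hold for $nh\le c_0$ and $s\in\Omega_h$.

(a) If $m\ge1$ and $|D|\le m|s_l|$ for all $l\ne0$, then $|E_n|\le Cnh\min\{1,h|s|\}\,m^n$.

(b) If $|s|\ge2\alpha n$, then
$$|\Xi_n/Q_n-1|\le Cn(|s|^{-1}+h)\max\{1,|T(hs)|\}^n.$$

(c) If $nh|s|\le c_0$, then $\frac12\le|P_k(D)/P_k(s)|\le2$ for $0\le k\le n$, $|E_n|\le Cnh^2|s|$, and
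$$|\Xi_n/P_n(D)-1|\le Cnh|s|\,\Sigma_n(s).$$

*Proof:* See Appendix B. ∎

**Remark IV.1:** Suppose that $M=1$, $\Sigma_n$ is bounded and $nh$ is small. Then (c) excludes zeros with $|s|\ll1/(nh)$, and (b) excludes zeros with $|s|\gg n$. A gap between these ranges opens when $h$ reaches the order $n^{-2}$. The next lemma describes $\Xi_n$ in that gap.

**Lemma IV.3:** Let $\tau>0$, and let $\tau n^2h\to\eta\in(0,\infty)$ along a sequence $n\to\infty$. Then, uniformly on compact subsets of $\{\operatorname{Re}\sigma\ge0\}\setminus\{0\}$,
$$\frac{\Xi_n(n\sigma)}{Q_n(n\sigma)}\to\Gamma(\sigma):=e^\phi+\eta\sigma\int_0^1e^{t\phi}dt,\qquad\phi=\frac\Lambda\sigma-\eta\sigma.$$
If $\eta\Lambda<\pi^2/4$, then $\Gamma$ has no zero in that set. If $\eta\Lambda>\pi^2/4$, then $\Gamma$ has an isolated zero with $\operatorname{Re}\sigma>0$.

*Proof:* See Appendix B. ∎

**Lemma IV.4:** Let $G_n$ be holomorphic on a connected open set $U$, and let $G_n\to1$ pointwise on a nonempty open subset of $U$. Suppose that, for all large $n$, $|G_n|\le e^{Cn}$ on $U$ and $|G_n(z_0)|\ge e^{cn}$ at a fixed $z_0\in U$. Then $G_n$ has a zero in $U$ for all large $n$.

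*Proof:* See Appendix B. ∎

We can now determine the sampling limit, beginning with the case of unit peak.

**Theorem IV.1:** Let Assumption II.1 hold and let $M=1$. Then $\limsup_n n^2h_n\le\pi^2/(4\tau\Lambda)$. If $\Sigma_n$ is bounded, in particular under (9), then
$$\lim_{n\to\infty}n^2h_n=\frac{\pi^2}{4\tau\Lambda}.$$

*Proof:* Lemma III.1 gives $\tau>0$. Take $\eta>\pi^2/(4\Lambda)$ and $h=\eta/(\tau n^2)$. By Lemma IV.3 and Hurwitz's theorem, $\Xi_n$ has a zero in the interior of $\Omega_h$ for all large $n$. Lemma IV.1 gives $h_n\le h$, which proves the upper bound.

Now let $\Sigma_n$ be bounded, and suppose that the limit formula fails. Then there is $\eta_0<\pi^2/(4\Lambda)$ such that, for infinitely many $n$, some $h\le\eta_0/(\tau n^2)$ produces a zero $s\in\Omega_h$ of $\Xi_n$.

For large $n$, Lemma IV.2(c) gives $nh|s|\ge c$, and Lemma IV.2(b) gives $|s|\le Cn$. Hence both $n^2h$ and $|s|/n$ are bounded above and bounded away from zero. Along a subsequence, $\tau n^2h\to\eta\in(0,\eta_0]$ and $s/n\to\sigma\ne0$, with $\operatorname{Re}\sigma\ge0$. The convergence in Lemma IV.3 gives $\Gamma(\sigma)=0$. This is impossible, since $\eta\Lambda<\pi^2/4$. ∎

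The next theorem shows that the quadratic law can be lost through either the differentiator or the gains.

**Theorem IV.2:** Let Assumption II.1 hold.

1. For every $n$, $h_n\ge c/(n^2\max\{\Sigma_n,M^n\})$.
2. If $M>1$, then $\limsup_n h_n^{1/n}\le1/M$. If also $\Sigma_n$ is bounded, then $h_n^{1/n}\to1/M$.
3. If $a_{kk}=a$ for all $k$ and $a_{kj}=0$ for $j<k$, then for every differentiator
$$\lim_{n\to\infty}h_n^{1/n}=\frac1{\max\{M,\rho(|a|)\}}.$$

*Proof of 1:* Let $n^2h\max\{\Sigma_n,M^n\}\le\varepsilon$, where $K\ge2\alpha$ and $K\varepsilon\le c_0$. Split $\Omega_h$ into three ranges.

- For $|s|\le Kn$, the last bound in Lemma IV.2(c) is at most $CK\varepsilon$.
- For $Kn\le|s|\le1/(nh)$, (5) gives $|T(hs)|^n\le C$. The bound in Lemma IV.2(b) is then at most $C(K^{-1}+\varepsilon)$.
- For $|s|\ge\max\{Kn,1/(nh)\}$, that bound is at most $Cn^2hM^n\le C\varepsilon$.

Choose $K$ large and then $\varepsilon$ small. All three bounds are then below one, so $\Xi_n$ has no zero in $\Omega_h$.

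*Proof of 2:* Fix $r\in(1,M)$ and let $h=r^{-n}$. The series
$$\Theta(t)=\sum_{k\ge1}(\lambda+a_{kk})t^k$$
is holomorphic for $|t|<1$. It is not identically zero, since $\Lambda>0$. As $T$ is nonconstant, the half-strip $\{\operatorname{Re}z>0,\ |\operatorname{Im}z|<\pi\}$ contains a point $z_0$ such that $T_0=T(z_0)$ satisfies $|T_0|>r$ and $\Theta(1/T_0)\ne0$. It also contains points with $|T|<1$, because $T(z)\to0$ as $z\to+\infty$.

Let $U$ be a connected open set, with compact closure in the half-strip, that contains $z_0$ and one such point. Put $G_n(z)=\Xi_n(z/h)/Q_n(z/h)$. For large $n$, Lemma IV.2(b) gives
$$|G_n-1|\le Cnh\max\{1,|T|\}^n\quad\text{on }U.$$
Thus $|G_n|\le e^{Cn}$, and $G_n\to1$ where $|T|<1$.

At $s=z_0/h$ we have, uniformly for $1\le k\le n$,
$$Q_k=s^k(1+O(nh)),\qquad P_{n-k}(D)=(sT_0)^{n-k}(1+O(nh)),$$
$$W_k=s^{k-1}(\lambda+a_{kk}+O(nh)).$$
The first two estimates hold because the zeros of these polynomials are uniformly bounded. The third follows from (14) in Appendix B. Since $\sum_k|T_0|^{-k}<\infty$,
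$$\frac{N_n(D,s)}{Q_n(s)}=\frac{hT_0^n}{z_0}\big(\Theta(1/T_0)+o(1)\big).$$

We have $\min_{l\ne0}|z_0+2\pi il|>|z_0|$. Hence Lemma IV.2(a) applies with a fixed $m\in[1,|T_0|)$, and $E_n=o(h|T_0|^n)$. As $H(z_0)\ne0$, (10) gives $|G_n(z_0)|\ge c(|T_0|/r)^n$ for large $n$.

Lemmas IV.4 and IV.1 now give $h_n\le r^{-n}$ for all large $n$. Letting $r\uparrow M$ proves the upper bound. For bounded $\Sigma_n$, part 1 gives the matching lower bound.

*Proof of 3:* Here $Q_k=(s-a)^k$. Write $\rho=\rho(|a|)$. Part 1 and Lemma III.2 give the lower bound. By part 2 and Theorem IV.1, it remains to prove $\limsup h_n^{1/n}\le1/\rho$ when $\rho>1$.

Fix $r\in(1,\rho)$, and put
$$h=r^{-n},\qquad G_n(s)=\frac{\Xi_n(s)}{P_n(D)},\qquad w(s)=\frac{|s-a|}{|\mu(s)|}.$$
On any compact subset of the open right half-plane, Lemma IV.2(c) and (8) give $|G_n-1|\le Cnh\max\{1,w\}^n$ for large $n$. Thus $G_n\to1$ on the open set where $w<r$. This set is nonempty because $w(s)\to1$ as $s\to+\infty$.

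The rational function
$$V(s)=\frac12-\frac{\tau s(s-a)}{(\lambda+a)(s-a)+\delta}$$
is not identically zero, since $V(a)=1/2$. By the definition of $\rho$ and continuity, there is $s_0$ with $\operatorname{Re}s_0>0$ and $w(s_0)>r$ at which $V$ is finite and nonzero.

Put $t=1/(s_0-a)$. At $s_0$ we have $|P_j(D)t^j|\le Cw(s_0)^{-j}$ for $j\le n$. Dominated convergence and (6) give
$$\sum_{k=1}^nP_{n-k}(D)\frac{Q_{k-1}}{Q_n}=t\sum_{j=0}^{n-1}P_j(D)t^j\to\frac t{1-(s_0+\lambda)t-\delta t^2}.$$
Also $s_0-D=\tau hs_0^2+O(h^2)$, $1-H(hs_0)=hs_0/2+O(h^2)$ and $E_n=O(nh^2)$. Substitution in (11) yields
$$G_n(s_0)=H(hs_0)+hs_0\frac{Q_n(s_0)}{P_n(D)}\big(V(s_0)+o(1)\big).$$
Therefore $|G_n(s_0)|\ge c(w(s_0)/r)^n$ for large $n$.

Apply Lemma IV.4 on a connected open set, with compact closure in the open right half-plane, that contains $s_0$ and a point with $w<r$. This gives $h_n\le r^{-n}$ for all large $n$. Finally, let $r\uparrow\rho$. ∎

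Combining the two theorems with Section III gives three design limits.

**Corollary IV.1:** Under Assumption II.1:

1. Every differentiator satisfies $\limsup_n n^2h_n\le\pi^2/(4\tau_*\Lambda)$. Under (9), this constant cannot be lowered.
2. If $\tau<\tau_*$, then $h_n$ is exponentially small. This includes every second-order accurate differentiator.
3. If $\lambda^2<2\delta+L^2$, there is a plant with pole bound $L$ for which $h_n$ is exponentially small for every differentiator.

*Proof:* For 1, use Theorem IV.1 and Lemma III.1 when $M=1$, and Theorem IV.2 when $M>1$. In 2, Lemma III.1 forces $M>1$. For 3, take $a=L$ in Theorem IV.2 and use Lemma III.2. ∎

For comparison, sampling and holding alone costs at most one power of $n$.

**Proposition IV.1:** Let $\Sigma_n$ be bounded. Replace $\mathcal Dx_{k\rm d}$ in (2) by its analytic expansion along (1), so that $u$ is a sampled static state feedback. Then the loop is stable for all $h\le c/n$.

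*Proof:* By (15) in Appendix B, the continuous-time loop transfer function is $P_n/Q_n-1=N_n(s,s)/Q_n(s)$. The proofs of Lemmas IV.1 and IV.2(a), (b) therefore apply with $D$ replaced by $s_l$ in the $l$th term, and with $m=1$. They give $\Xi_n=HP_n+Q_n(1-H+E_n)$, and hence $|\Xi_n/P_n-1|\le Ch|s|$ on $\Omega_h$. This excludes zeros with $h|s|\le c_1$ for a fixed $c_1>0$.

They also give $|\Xi_n/Q_n-1|\le Cn(|s|^{-1}+h)$ for $|s|\ge2\alpha n$. This excludes zeros with $h|s|\ge c_1$ once $nh$ is below a fixed constant. ∎

**Remark IV.2:** Each instability constructed above has an eigenvalue strictly outside the unit circle. Suppose that the adaptive law of [1] is added in forward Euler form, with regressors that vanish at the origin and true parameters strictly inside the projection bounds. At the equilibrium with correct estimates, all added terms are of second order. The eigenvalue persists, so that equilibrium is also unstable.

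## V. Numerical Examples

Let $\theta_k=g_k=1$, and let every $f_k$ vanish to second order at the origin. The third-order example of [1] is of this type. Then $L=0$, $\Lambda=\lambda$, and (9) reads $\delta\le\lambda^2/2$. The decimals below are rounded evaluations of the formulas, and the proofs do not rely on them.

Consider the three-point differentiators $h\mathcal D=(1-q)+\gamma(1-q)^2$ with $\gamma\ge0$. They have
$$\tau=\tfrac12-\gamma,\qquad|R(e^{i\omega})|^2=1+4\gamma(1+\gamma)\sin^2(\omega/2).$$
By (12) in Appendix A, $M=1$ exactly when $\gamma\le1/\sqrt3-1/2$. For $\delta\le\lambda^2/2$ we obtain the following values.

| Differentiator | $M$ | $\tau$ | Sampling limit |
|---|---|---|---|
| Backward difference, $\gamma=0$ | $1$ | $0.5$ | $\lambda n^2h_n\to4.93$ |
| $\gamma=1/\sqrt3-1/2$ | $1$ | $0.423$ | $\lambda n^2h_n\to5.84$ |
| Second-order formula, $\gamma=1/2$ | $1.49$ | $0$ | $h_n^{-1/n}\to1.49$ |

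The supremum of $\lim\lambda n^2h_n$ over all differentiators is $\pi^2/(4\tau_*)\approx6.49$. This is $1/(2\tau_*)\approx1.316$ times the value for the backward difference.

Next, take the backward difference and $\lambda=10$. Every $\delta\le50$ gives $n^2h_n\to\pi^2/20$, whereas every $\delta>50$ gives exponential decay. By (13), $h_n^{-1/n}$ tends to about $1.03$ for $\delta=100$ and about $1.34$ for $\delta=1000$. In all these cases, the poles of the ideal loop have real part $-10$.

## VI. Conclusions

This study determined the local sampling limit of uniformly tuned SBC with numerical differentiation. Under Assumption II.1 and (9), the required sampling rate is quadratic in the order when the differentiator has unit peak, and exponential otherwise. The backward difference is within a factor of about $1.316$ of the best asymptotic sampling period, while second-order accuracy always leads to the exponential case. The gain $\delta$, which is unrestricted in the ideal analysis, must satisfy (9) for the quadratic law to hold on the whole plant class.

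Regions of attraction, measurement noise, and gains or differentiators that vary with $k$ or $n$ are not covered by these results.

## Appendix A: Proofs of Lemmas III.1 and III.2

*Proof of Lemma III.1:* Put $x=\sin(\omega/2)$ and $b(\omega)=\arcsin(x)/x$ for $|\omega|\le\pi$. Then $M=1$ if and only if $|R(e^{i\omega})|\le b(\omega)$. Both $b$ and
$$b^2=1+\tfrac13x^2+\tfrac8{45}x^4+\cdots\tag{12}$$
are power series in $x^2$ with positive coefficients. In particular, $1\le b\le1+(\pi/2-1)x^2$, which gives $\tau_*\ge1-\pi/4>0$.

Let $M=1$. Since $\ln|R|$ is subharmonic, for $0<p<1$,
$$\ln|R(p)|\le\frac1{2\pi}\int_{-\pi}^\pi\frac{1-p^2}{|e^{i\omega}-p|^2}\ln b(\omega)\,d\omega.$$
Divide by $1-p$ and let $p\uparrow1$. Dominated convergence applies because $|e^{i\omega}-p|^2\ge4px^2$. We obtain
$$-R'(1)\le\frac1{4\pi}\int_{-\pi}^\pi\frac{\ln b}{x^2}\,d\omega=\frac12-\tau_*,$$
that is, $\tau\ge\tau_*$.

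Conversely, let $b_N^2$ be the partial sum of (12) through $x^{2N}$. It is a positive cosine polynomial. By the Fejér–Riesz theorem, $b_N=|R_N(e^{i\omega})|$ for a real polynomial $R_N$ with $R_N(1)=1$ and no zeros in the closed unit disc. This differentiator has $M=1$. Since $\ln|R_N|$ is harmonic, the preceding computation holds with equality and with $b_N$ in place of $b$. As $b_N\uparrow b$, the lags tend to $\tau_*$ by monotone convergence. ∎

*Proof of Lemma III.2:* Write $\mu=|\mu|e^{i\psi}$ and $t=\delta/|\mu|^2\le1$. The equation $\mu-\delta/\mu=s+\lambda$ gives $|\mu|\ge|s|/2$ and
$$|\mu|(1-t)\cos\psi=\lambda+\operatorname{Re}s,\qquad|\mu|(1+t)\sin\psi=\operatorname{Im}s.$$
The first equation implies $t\le t_0$, where $t_0\in(0,1)$ solves $\delta(1-t_0)^2=\lambda^2t_0$. Now (8) follows from
$$P_k=\mu^k\,\frac{1-(-\delta/\mu^2)^{k+1}}{1+\delta/\mu^2}.$$

If $z_1,\dots,z_k$ are the zeros of the real polynomial $Q_k$, then
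$$|Q_k(i\omega)|^2=\prod_j|\omega^2+z_j^2|\le(\omega^2+L^2)^k.$$
With (8) and the maximum principle, this gives $|Q_k/P_k|\le C\rho(L)^k$ in the right half-plane.

On the imaginary axis, $t$ ranges over $(0,t_0]$. Eliminating $\psi$ gives
$$\rho(L)^2=\max_{0\le t\le t_0}\Psi(t),\qquad\Psi(t)=(1+t)^2\Big[1-\frac{\lambda^2t}{\delta(1-t)^2}\Big]+\frac{L^2t}\delta.\tag{13}$$
Since $\Psi(0)=1$, we have $\rho(L)\ge1$, and hence $\Sigma_n\le C\rho(L)^n$.

If (9) fails, then $\Psi'(0)=(2\delta+L^2-\lambda^2)/\delta>0$, so $\rho(L)>1$. If (9) holds, then $(1+t)^2/(1-t)^2\ge1+4t$ gives
$$\Psi(t)\le1+\Psi'(0)t+(1-4\lambda^2/\delta)t^2\le1.\qquad∎$$

## Appendix B: Proofs of Lemmas IV.1–IV.4

*Proof of Lemma IV.1:* The closed-loop map over one period is smooth near the origin. It is therefore stable exactly when its Jacobian $\Phi$, given by (3) and (4), has all eigenvalues in the open unit disc.

Expanding the determinant gives $Q_k=sQ_{k-1}-\sum_{j\le k}a_{kj}Q_{j-1}$. Hence the transfer function of (3) from $u$ to $x_k$ is $Q_{k-1}/Q_n$, and
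$$W_k=\lambda Q_{k-1}+\delta Q_{k-2}+\sum_{j\le k}a_{kj}Q_{j-1}.\tag{14}$$
Let $y_k$ denote the last parenthesis in (4). The transfer function from $u$ to $y_k$ is $W_k/Q_n$, and solving (4) gives $u=-\sum_kP_{n-k}(\mathcal D)y_k$.

We use the classical sampling formula [13]: the zero-order-hold discretization of a strictly proper rational function $G$, evaluated at $e^{hs}$, equals $\sum_{l\in\mathbb Z}H(hs_l)G(s_l)$. It shows that the return difference of the sampled loop is $\Xi_n/Q_n$. Thus
$$\det(e^{hs}I-\Phi)=\det(e^{hs}I-A_{\rm c})\,\frac{\det(e^{hs}I-e^{hA_n})}{Q_n(s)}\,\Xi_n(s),$$
where $A_{\rm c}$ is the state matrix of the controller.

The matrix $A_{\rm c}$ is block triangular, with the stable differentiators on its diagonal. So the first factor has no zero in $\Omega_h$. The second factor is the product of $(e^{hs}-e^{hz})/(s-z)$ over the eigenvalues $z$ of $A_n$. It is entire, and it has no zero in $\Omega_h$ because $|\operatorname{Im}(s-z)|<2\pi/h$ there. Since $e^{hs}$ maps $\Omega_h$ onto the complement of the open unit disc, the stability criterion follows.

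For (11), write
$$W_k=(s-v)Q_{k-1}+\big[(v+\lambda)Q_{k-1}+\delta Q_{k-2}-Q_k\big].$$
Multiply by $P_{n-k}(v)$ and sum over $k$. By (6), the terms $Q_1,\dots,Q_{n-1}$ from the brackets cancel. This leaves
$$Q_n(s)+N_n(v,s)=P_n(v)+(s-v)\sum_{k=1}^nP_{n-k}(v)Q_{k-1}(s).\tag{15}$$
Setting $v=D$ and using (10) proves (11). ∎

*Proof of Lemma IV.2:* Let $p\in\mathbb C$ satisfy $|p|\ge2\alpha n$, and let $|v|\le m|p|$ with $m\ge1$. The zeros of $Q_k$ are bounded by $\alpha$, so $\frac12\le|Q_k(p)/p^k|\le2$ for $0\le k\le n$. By (14), $|W_k(p)|\le C|p|^{k-1}$. By (7),
$$|P_k(v)|\le(m|p|+\lambda+2\sqrt\delta)^k\le Cm^k|p|^k.$$
Consequently,
$$|N_n(v,p)/Q_n(p)|\le Cnm^n/|p|.\tag{16}$$

(a) For $s\in\Omega_h$ and $l\ne0$, we have $|s_l|\ge\pi|l|/h\ge2\alpha n$ and
$$|H(hs_l)|=\frac{|1-e^{-hs}|}{h|s_l|}\le\frac{\min\{2,h|s|\}}{\pi|l|}.$$
Apply (16) with $p=s_l$ and sum over $l$.

(b) Since $|s_l|\ge|s|$, the value $m=\max\{1,|T(hs)|\}$ is admissible in (a). Apply (16) with $p=s$ to the remaining term of (10).

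(c) Each factor in (7) has modulus at least $\max\{\lambda,|s|-2\sqrt\delta\}\ge c|s|$. By (5), $|D-s|\le Ch|s|^2$. Replacing $s$ by $D$ therefore multiplies each factor by $1+O(h|s|)$. This gives the bounds on $P_k(D)/P_k(s)$ for small $c_0$.

Next, $\max\{1,|T(hs)|\}^n\le(1+Ch|s|)^n\le C$, so (a) gives $|E_n|\le Cnh^2|s|$. Finally, (8) gives
$$\Big|\frac{P_{n-k}(D)Q_{k-1}(s)}{P_n(D)}\Big|\le\frac{C\Sigma_n(s)}{|\mu|},\qquad\Big|\frac{Q_n(s)}{P_n(D)}\Big|\le C\Sigma_n(s).$$
Insert these bounds in (11), and use (5) and $|\mu|\ge|s|/2$. ∎

*Proof of Lemma IV.3:* Let $s=n\sigma$. All estimates below are uniform for $0\le k\le n$ and for $\sigma$ in the given compact set. Assumption II.1 gives $\max_{k\le n}|\operatorname{tr}A_k-k\bar a|=o(n)$. Taking logarithms of the factors of $Q_k$,
$$\frac{Q_k(s)}{s^k}=\exp\Big(-\frac{\operatorname{tr}A_k}s+O(n^{-1})\Big)=\exp\Big(-\frac kn\,\frac{\bar a}\sigma+o(1)\Big).$$
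Also $T(hs)=1-\eta\sigma/n+o(n^{-1})$. The cosines in (7) sum to zero, so
$$\frac{P_k(D)}{s^k}=\exp\Big(\frac kn\Big(\frac\lambda\sigma-\eta\sigma\Big)+o(1)\Big).$$
Moreover, $H(hs)\to1$, and $E_n\to0$ by Lemma IV.2(a) with $m=1$. Dividing (11) by $Q_n$ now gives
$$\frac{\Xi_n}{Q_n}=e^\phi+\frac{\eta\sigma}n\sum_{k=1}^ne^{\phi(n-k)/n}+o(1).$$
The Riemann sum converges, and the limit is $\Gamma$.

To locate the zeros, put $\beta=\sqrt{\eta\Lambda}$ and $\sigma=\sqrt{\Lambda/\eta}\,e^\xi$, with $|\operatorname{Im}\xi|\le\pi/2$. Then $\phi=-2\beta\sinh\xi$ vanishes only at $\xi=0$, where $\Gamma=1+\beta\ne0$. Furthermore,
$$\phi\,\Gamma=\frac\Lambda\sigma e^\phi-\eta\sigma=\beta e^\xi\big(e^{-2(\xi+\beta\sinh\xi)}-1\big).$$
Thus $\Gamma=0$ exactly when $\xi\ne0$ and $\xi+\beta\sinh\xi\in i\pi\mathbb Z$. The real part of this condition is
$$\operatorname{Re}\xi+\beta\sinh(\operatorname{Re}\xi)\cos(\operatorname{Im}\xi)=0,$$
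which forces $\xi=i\varphi$ with $\varphi$ real. The condition becomes
$$\varphi+\beta\sin\varphi\in\pi\mathbb Z\setminus\{0\},\qquad|\varphi|\le\pi/2.$$
The left side is odd and increasing, with maximum $\pi/2+\beta$. Hence there is no solution for $\beta<\pi/2$. For $\beta>\pi/2$ there is a solution in $(0,\pi/2)$, and it has $\operatorname{Re}\sigma>0$. ∎

*Proof of Lemma IV.4:* Suppose that $G_n$ has no zero in $U$ for infinitely many $n$. For these $n$, the functions $n^{-1}\ln|G_n|$ are harmonic and uniformly bounded above, and they tend to zero on an open set. By Harnack's theorem, a subsequence converges locally uniformly to a harmonic function. This function vanishes on an open set and hence on all of $U$. That contradicts the lower bound at $z_0$. ∎
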